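# Stochastic Multiobjective Optimization with Probability Objectives: Sample Average Approximation and the Statistical Price of a Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective problems in which each of $n$ objectives is the probability that a decision in a compact convex subset of $\mathbb R^m$ violates a random convex constraint. The distribution is arbitrary. Fliege and Xu asked whether sample average approximation (SAA) converges exponentially fast for probability objectives. We show that in this convex setting it does if ties are broken lexicographically, and that it can fail with probability one otherwise. We then determine how many samples any method needs. For $m\ge2$ and fixed $n\ge2$, solving their smoothed max-norm scalarization with parameter $t\ge0$ to a small accuracy $\epsilon$, for all normalized weights, takes $\Theta\big(m\epsilon^{-2}\log(2+\frac1{t+\epsilon})\big)$ samples. The smoothing parameter thus controls the statistical difficulty of the problem. More generally, for every convex monotone scalarization that grows linearly along the diagonal, an explicit formula gives the sample complexity up to constants depending on $n$ and on that growth. SAA attains these rates.

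**Keywords** Stochastic multiobjective programming · Probability objective · Sample average approximation · Scalarization · Proper efficiency · Minimax sample complexity

## 1 Introduction

A decision maker who faces several kinds of failure usually wants to see how their probabilities can be traded against each other. This leads to a multiobjective problem whose objectives are expectations of indicator functions. When the distribution is accessible only through samples, one needs to know how many of them determine the trade-offs.

Fliege and Xu [1] analysed sample average approximation (SAA) for stochastic multiobjective problems with Hölder continuous integrands. They scalarized with a weighted max-norm, smoothed it with the log-sum-exp function of Peng [2], and obtained exponential convergence from a uniform law of large numbers. They closed by asking whether such convergence holds for probability objectives. The uniform law is then unavailable, even for convex constraints in the plane. The general multiobjective bounds of Súkeník and Lampert [3] also presuppose a uniform law for each objective.

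The closest results come from chance constrained programming. Luedtke and Ahmed [4] obtained feasibility guarantees under additional structure, such as a finite decision set or Lipschitz constraints with a margin. The scenario approach needs only convexity, because a solution is determined by at most $m$ sampled constraints [5]. It covers discarded scenarios [6, 7] and several chance constraints [8]. Recent work [9, 10] describes the vector of risks of a scenario-based decision. These results bound the risks of a computed decision. They do not identify the number of samples needed to optimize a given trade-off.

Applied to our problem, the counting argument behind [6, 7] gives an error of order $\sqrt{m\log N/N}$ for $N$ samples and fixed $n$. Hanneke and Kontorovich showed that such a logarithm is unavoidable for general compression schemes [11] and can be removed for stable ones [12]. SAA is not stable in their sense: deleting a scenario that does not determine the solution can make a different point optimal. We show that the logarithm may or may not be necessary, and that the scalarization decides.

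Throughout, the decision set is compact and convex and the sampled constraints are closed and convex. Our contributions are as follows.

1. We bound the SAA error at a lexicographically selected point in terms of its trade-off ratio in the sense of Geoffrion [13] (Theorem 3.1). Exponential convergence of the whole efficient frontier follows (Corollary 3.1). A selection rule is necessary (Example 2.1).

2. Let $m,n\ge2$, $t\ge0$, $0<\epsilon\le1/36$ and $\kappa=2+1/(t+\epsilon)$. The number $N^*$ of samples needed to solve the smoothed scalarization for all weights in $(0,1]^n$ and all reference points satisfies
$$
c\,\frac m{\epsilon^2}\log\Big(\kappa\Big(2+\frac nm\Big)\Big)\le N^*\le C\,\frac m{\epsilon^2}\log(\kappa n) \tag{1}
$$
with absolute constants (Theorems 4.2 and 5.2). The bounds have the same order if $n$ is fixed, if $n\le\kappa$, or if $n\ge m^2$.

3. Let $m,n\ge2$, and let $s$ be any convex monotone scalarization satisfying the growth condition (4) below. For small $\epsilon$, the sample complexity of $s$ with arbitrary reference points has order
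$$
\frac m{\epsilon^2}\,\sup_{y,i}\ \big(\partial_is(y)\big)^2\log\Big(2+\frac1{s(y)-s(y-e_i)+\epsilon}\Big).
$$
The constants depend on $n$ and on the constant in (4) (Theorems 4.1 and 5.1).

The lower bounds apply to all methods, and SAA attains the upper bounds. The upper bounds rest on one observation. A small auxiliary sample produces a point that satisfies almost all constraints satisfied by a given $x$. If $x$ has bounded trade-offs, that point cannot satisfy many additional constraints, so the two points are statistically close. This supplies the approximations needed for chaining. The use of a random subsample in this role is modelled on Haussler's packing bound [14].

Section 2 introduces the problem and the selection rule. Section 3 proves the basic error bound, and Sect. 4 applies it to scalarized problems. Section 5 contains the lower bounds, and Sect. 6 evaluates the formula for common scalarizations.

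## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors are componentwise. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones and $y_+$ for the positive part of $y$. The Euclidean norm is $\|\cdot\|$, and $\partial_i$ is the right partial derivative. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 2.2 Problem Statement

Let $X\subset\mathbb R^m$ be nonempty, compact and convex, and let $\xi$ be a random element with law $P$. For $i=1,\dots,n$, let $A_i(\xi)\subseteq X$ be a measurable multifunction with closed convex, possibly empty, values. The typical case is $A_i(\xi)=\{x\in X:g_i(x,\xi)\le0\}$ with $g_i$ continuous and convex in $x$. The *true problem* is
$$
\min_{x\in X}\ F(x)=(F_1(x),\dots,F_n(x)),\qquad F_i(x):=P\{x\notin A_i(\xi)\}. \tag{2}
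$$
The functions $F_i$ are lower semicontinuous by Fatou's lemma. They need not be continuous or convex.

Given an iid sample $S=(\xi^1,\dots,\xi^N)$, the *SAA problem* is
$$
\min_{x\in X}\ \hat F(x),\qquad \hat F_i(x):=\frac1N\,\#\{j:x\notin A_i(\xi^j)\}. \tag{3}
$$
We put $\Delta_i:=\hat F_i-F_i$.

The model also covers expectations of integrands $f_i(\cdot,\xi):X\to[0,1]$ that are lower semicontinuous and quasiconvex, including deterministic costs. One attaches an independent uniform variable $U\in[0,1]$ to each scenario and takes $A_i=\{x:f_i(x,\xi)\le U\}$.

### 2.3 Scalarizations and Sample Complexity

By a *scalarization* we mean a convex, componentwise nondecreasing function $s:\mathbb R^n\to\mathbb R$ such that, for some $a\in(0,1]$,
$$
ah\le s(y+h\mathbf 1)-s(y)\le h\qquad(y\in\mathbb R^n,\ h\ge0). \tag{4}
$$
Such a function is 1-Lipschitz in the max-norm, and $s\circ F$ attains its minimum on $X$. A point $x$ is *$\epsilon$-optimal* if $s(F(x))\le\min_X s\circ F+\epsilon$. Define
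$$
G_i(y):=s(y)-s(y-e_i),\qquad 
H_s(\epsilon):=\sup_{y\in\mathbb R^n,\ i}\big(\partial_is(y)\big)^2\log\Big(2+\frac1{G_i(y)+\epsilon}\Big). \tag{5}
$$
Thus $\partial_is$ is the cost of a marginal deterioration of objective $i$, and $G_i$ is the value of a unit improvement.

Let $p(y,t):=t\log\sum_ie^{y_i/t}$ for $t>0$, and $p(y,0):=\max_iy_i$. We consider the families
$$
\mathcal S_t:=\{p(\operatorname{diag}(\omega)(\cdot-u),t):\omega\in(0,1]^n,\ u\in\mathbb R^n\},\qquad
\mathcal T_s:=\{s(\cdot-u):u\in\mathbb R^n\}.
$$
The first contains the scalarizations of [1], with the weights normalized. A normalization is needed because the minimizers depend on $\omega$ and $t>0$ only through $\omega/t$.

A *method* for a family $\mathcal S$ receives $X$ and the sampled sets, and returns one point for each member of $\mathcal S$. It may be randomized. For given $m$ and $n$, let $N^*(\mathcal S,\epsilon)$ be the least $N$ for which some method has the following property: for every problem (2), with probability at least $3/4$, all the returned points are $\epsilon$-optimal.

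### 2.4 Selection of Solutions

**Example 2.1** Let $X$ be the unit disc, and let $z_1,z_2,\dots$ be distinct points of the unit circle converging to another point $z_0$. Let $\xi=(b_1,b_2,\dots)$ consist of independent fair bits, and put
$$
A_i(\xi)=\operatorname{conv}\big(\{z_0\}\cup\{z_k:b_k=1\}\big)\quad\text{for all }i.
$$
Then $F(z_0)=0$ and $F(z_k)=\frac12\mathbf 1$ for $k\ge1$. For every $N$, almost surely some $k$ has $b_k=1$ in all $N$ scenarios. This $z_k$ minimizes every SAA objective, yet all its true objective values exceed the optimum by $1/2$.

To exclude such points, order $\mathbb R^m$ lexicographically. Every nonempty compact set has a least point. For a sample $T=(\xi^1,\dots,\xi^R)$ and $x\in X$, define
$$
\pi_T(x):=\text{the least point of }\ X\cap\bigcap\{A_i(\xi^j):x\in A_i(\xi^j)\}.
$$
We call the points of $V(T):=\pi_T(X)$ the *vertices* of $T$.

By construction, $\hat F(\pi_S(x))\le\hat F(x)$. Hence $\pi_S$ turns any SAA minimizer into a minimizing vertex. It also follows that the lexicographically least SAA minimizer is a vertex.

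To compare two points, put
$$
\ell_i(x,y):=P\{x\in A_i(\xi),\ y\notin A_i(\xi)\},\quad 
\ell:=\max_i\ell_i,\quad 
d_i(x,y):=\ell_i(x,y)+\ell_i(y,x).
$$
Then $d_i$ is a pseudometric, and
$$
F(y)\le F(x)+\ell(x,y)\mathbf 1,\qquad d_i(x,y)=F_i(x)-F_i(y)+2\ell_i(x,y). \tag{6}
$$

The next lemma is standard in scenario optimization [5] and randomized geometric algorithms [15].

**Lemma 2.1** *Let $T$ be an iid sample of size $R\ge m$, and let $x\in X$.*

(i) *The point $\pi_T(x)$ is the least point of the intersection of $X$ with at most $m$ sampled sets, each containing $x$. There are at most $(enR/m)^m$ lists of at most $m$ sampled sets.*

(ii) *$\mathbb E\,\ell(x,\pi_T(x))\le m/(R+1)$.*

*Proof* Part (i). The points of $X$ that strictly precede $\pi_T(x)$ form a convex set. This set misses the intersection of the sampled sets containing $x$. By Helly's theorem, at most $m+1$ of all these convex sets already have empty intersection. The set of predecessors must be among them, because the others share $x$. The count is $\sum_{k\le m}\binom{nR}k\le(enR/m)^m$.

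Part (ii). Add one independent scenario to obtain $T'$. By (i), $\pi_{T'}(x)$ is determined by sets from at most $m$ scenarios. Deleting any other scenario leaves this point unchanged, and the point belongs to every set of the deleted scenario that contains $x$. By exchangeability, the probability that $\pi_T(x)$ misses a set of the added scenario containing $x$ is at most $m/(R+1)$. □

## 3 Sample Average Approximation

For $\eta\in(0,1]$, define the *trade-off ratio*
$$
B_i(x):=\max\Big\{1,\ \sup_{y\in X}\frac{F_i(x)-F_i(y)}{\|(F(y)-F(x))_+\|_\infty+\sqrt\eta}\Big\}.
$$
We always have $B_i(x)\le\eta^{-1/2}$. If $x$ is properly efficient with Geoffrion's constant $M\ge1$, then $B_i(x)\le M$ for every $\eta$.

**Theorem 3.1** *There is an absolute constant $C_0\ge4$ with the following property. Let $\eta\in(0,1]$ and $N\ge m\log(2n)/\eta^2$, and put*
$$
D_i(x):=C_0\Big(\eta+\sqrt{\frac{m\log B_i(x)}N}\Big),\qquad D:=(D_1,\dots,D_n).
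$$
*Then, with probability at least $1-e^{-N\eta^2}$, both of the following hold.*

(i) *$|\Delta_i(v)|\le D_i(v)$ for all $v\in V(S)$ and all $i$.*

(ii) *For every $x\in X$ there is $v\in V(S)$ with $\hat F(v)\le F(x)+D(x)$.*

*Proof* The statement is trivial for $\eta>1/4$, so let $\eta\le1/4$. Put
$$
\tau:=N\eta^2,\qquad J:=\lceil\log_4(1/\eta)\rceil,\qquad\Lambda_k:=\tau+mk.
$$
The hypothesis gives $\tau\ge m\log(2n)$, $N\ge m$ and $\sqrt{m/N}\le2\eta$.

*Step 1: auxiliary samples.* Let $T=(T_0,\dots,T_J)$ consist of iid samples from $P$, independent of $S$, where $T_k$ has size $4m8^k$. Put $Y_k:=V(T_k)$ for $k\le J$, and $Y_{J+1}:=V(S)$.

By Lemma 2.1(i), each point of $Y_k$ is specified by a list of at most $m$ sampled sets. The number of lists is at most $e^{C\Lambda_k}$. For $k\le J$, it is at most $(4en8^k)^m$. For $k=J+1$, use
$$
m\log(N/m)=m\log(\tau/m)+2m\log(1/\eta)\le\tau+3mJ.
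$$

Call $T$ *good* if, for all $i$, all $0\le k\le J+1$ and all $z\in Y_k$,
$$
|\Delta_i(z)|\le C\sqrt{\Lambda_k/N}, \tag{7}
$$
and if, in addition, for all $j<k$ and $y\in Y_j$,
$$
|\Delta_i(y)-\Delta_i(z)|\le C\Big(\sqrt{d_i(y,z)\Lambda_k/N}+\Lambda_k/N\Big). \tag{8}
$$

We bound the probability that $T$ is not good. Condition on $T$ and fix the lists specifying $y$ and $z$. If $k=J+1$, condition also on the at most $m$ scenarios of $S$ in the list for $z$. Both points are now fixed, and the other scenarios of $S$ are iid.

We use Bernstein's inequality [16] in the following form. A sum of at most $N$ independent centred variables, bounded by 2 and with variances at most $d$, exceeds $C(\sqrt{Nd\lambda}+\lambda)$ in absolute value with probability at most $2e^{-\lambda}$. Hoeffding's inequality gives the same conclusion with threshold $C\sqrt{N\lambda}$.

Apply Hoeffding's inequality to (7), and Bernstein's inequality with $d=d_i(y,z)$ to (8), taking for $\lambda$ a large multiple of $\Lambda_k$. The omitted scenarios contribute at most $2m/N$, which both right-hand sides absorb. There are at most $n(k+1)e^{C\Lambda_k}$ inequalities at level $k$. For a large enough constant in (7) and (8), the probability of a failure at level $k$ is therefore at most $e^{-\tau-k}/8$.

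Hence $T$ fails to be good with joint probability at most $e^{-\tau}/4$. By Markov's inequality, with probability at least $1-e^{-\tau}$ the sample $S$ satisfies
$$
\operatorname{Prob}(T\text{ is good}\mid S)\ge3/4.
$$
Fix such an $S$ for the rest of the proof.

*Step 2: a chain for each point.* Let $x\in X$ and $y_j:=\pi_{T_j}(x)$. By Lemma 2.1(ii) and Markov's inequality, $\ell(x,y_j)>4^{-j}$ has probability at most $2^{-j}/4$. These probabilities sum to less than $1/2$. So there is a good $T$ for which
$$
\ell(x,y_j)\le4^{-j}\qquad(j=0,\dots,J). \tag{9}
$$
The choice of $T$ may depend on $x$, but it does not depend on $i$.

Let $z=y_J$, or let $z=x$ if $x$ is a vertex of $S$. Write $B=B_i(x)$. We claim that in both cases
$$
|\Delta_i(z)|\le C\big(\eta+\sqrt{m\log B/N}\big). \tag{10}
$$
If $B>\eta^{-1/4}$, then $J+1\le2+3\log B$, and (10) follows from (7).

*Step 3: small trade-off ratios.* Suppose that $B\le\eta^{-1/4}$. By (6), (9) and the definition of $B$,
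$$
F_i(x)-F_i(y_j)\le B(4^{-j}+\sqrt\eta),\qquad\text{so}\qquad d_i(x,y_j)\le3B4^{-j}+B\sqrt\eta.
$$
Put $j_0:=\lceil\log_4B\rceil$ and $j_1:=\lceil\log_4\eta^{-1/2}\rceil$, so that $j_0\le j_1\le J$. Then
$$
d_i(x,y_j)\le7\cdot4^{j_0-j}\quad(j\le j_1),\qquad d_i(x,y_j)\le4\eta^{1/4}\quad(j\ge j_1).
$$
Apply (7) to $y_{j_0}$, and (8) to the links of the chain $y_{j_0},y_{j_0+1},\dots,y_{j_1},z$. This gives
$$
|\Delta_i(z)|\le C\sum_{j=j_0}^{j_1}2^{j_0-j}\sqrt{\frac{\Lambda_j}N}+C\eta^{1/8}\sqrt{\frac{\Lambda_{J+1}}N}+C(J+1)\frac{\Lambda_{J+1}}N.
$$
We have $\sqrt{\Lambda_j/N}\le\eta+\sqrt{mj/N}$ and $j_0\le1+\log B$. The sum is therefore at most $C(\eta+\sqrt{m\log B/N})$. Since $\Lambda_{J+1}/N\le C\eta^2\log(1/\eta)$, the other two terms are at most $C\eta$. This proves (10).

Part (i) is (10) with $z=x$. For Part (ii), take $v=\pi_S(y_J)$. By (6) and (9),
$$
\hat F_i(v)\le\hat F_i(y_J)\le F_i(x)+\eta+|\Delta_i(y_J)|,
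$$
and (10) applies with $z=y_J$. □

Since $B_i\le\eta^{-1/2}$, we always have
$$
D_i(x)\le C_0\big(\eta+\sqrt{m\log(1/\eta)/N}\big)\qquad\text{and}\qquad D_i(x)\le2C_0\sqrt\eta. \tag{12}
$$
These crude bounds already answer the question of [1] for convex constraints.

**Corollary 3.1** *There is an absolute constant $C$ such that, if $\epsilon\in(0,1]$ and $N\ge Cm\log(2n/\epsilon)/\epsilon^2$, the following hold with probability at least $1-e^{-N\epsilon^2/C}$.*

(i) *Every vertex $v$ satisfies $\|\hat F(v)-F(v)\|_\infty\le\epsilon$.*

(ii) *For every $x\in X$, some vertex $v$ that is efficient for (3) satisfies $\hat F(v)\le F(x)+\epsilon\mathbf 1$.*

*In particular, $F(X)+\mathbb R^n_+$ and $\hat F(X)+\mathbb R^n_+$ are within Hausdorff distance $\epsilon$ in the max-norm.*

*Proof* Apply Theorem 3.1 with $\eta=\epsilon/(2C_0)$. By (12), $D\le\epsilon\mathbf 1$ when $C$ is large enough. The set $\hat F(X)$ is finite, so every value in it lies above an efficient value. Every efficient value is attained at a vertex. □

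## 4 Scalarized Problems

We now use the fact that a minimizer of a scalarization has a controlled trade-off ratio.

**Lemma 4.1** *Suppose that $\eta$ and $N$ are as in Theorem 3.1 and that its conclusions hold. Let $s$ be a scalarization, $x^*$ a minimizer of $s\circ F$, and $v$ a vertex minimizing $s\circ\hat F$.*

(i) *There is an absolute constant $C_1\ge1$ such that, for $x\in\{x^*,v\}$ and all $i$,*
$$
D_i(x)\le C_1\Big(\eta+\sqrt{\frac mN\log\Big(2+\frac1{G_i(F(x))+\eta}\Big)}\Big).
$$

(ii) *If $s(F(x)+D(x))\le s(F(x))+\epsilon/2$ for both $x=x^*$ and $x=v$, then $v$ is $\epsilon$-optimal.*

*Proof* Theorem 3.1 and the optimality of $v$ give
$$
s(F(v)-D(v))\le s(\hat F(v))\le s(F(x^*)+D(x^*)). \tag{13}
$$

Part (i). By (12) and (13), both $x^*$ and $v$ are $4C_0\sqrt\eta$-optimal. Let $x$ be either point and write $G=G_i(F(x))$. Take $y\in X$ with $g:=F_i(x)-F_i(y)>0$, and put $h:=\|(F(y)-F(x))_+\|_\infty$. Then $g\le1$ and $F(y)\le F(x)-ge_i+h\mathbf 1$. Convexity and (4) imply
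$$
s(F(x))-4C_0\sqrt\eta\le s(F(y))\le s(F(x))-gG+h.
$$
Thus $gG\le4C_0(h+\sqrt\eta)$. Together with $B_i(x)\le1/\eta$, this yields
$$
B_i(x)\le\max\{1,\ 8C_0/(G+\eta)\},
$$
and the claim follows.

Part (ii). Convexity gives $s(y)-s(y-D)\le s(y+D)-s(y)$. Use this at $y=F(v)$ and combine it with (13). □

### 4.1 General Scalarizations

**Theorem 4.1** *There is a constant $C(n)$ with the following property. Let $\epsilon\in(0,1]$, $H>0$ and $N\ge C(n)\,m(1+H)/\epsilon^2$. With probability at least $1-e^{-N\epsilon^2/C(n)}$, simultaneously for all scalarizations $s$ with $H_s(\epsilon)\le H$, every vertex minimizing $s\circ\hat F$ is $\epsilon$-optimal.*

*Proof* Apply Theorem 3.1 with $\eta=\epsilon/(4nC_1)$. Let $x$ be one of the two points in Lemma 4.1, and put $y=F(x)$. We claim that
$$
s(y+nD_i(x)e_i)\le s(y)+\epsilon/2\qquad\text{for all }i. \tag{14}
$$
The point $y+D(x)$ is the average of the $n$ points in (14). Hence (14), convexity and Lemma 4.1(ii) prove the theorem.

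Suppose that (14) fails for some $i$. Then there is $\rho<nD_i(x)$ such that $y':=y+\rho e_i$ satisfies $s(y')=s(y)+\epsilon/2$. The Lipschitz property, convexity and monotonicity give, respectively,
$$
\rho\ge\epsilon/2,\qquad\partial_is(y')\ge\frac\epsilon{2\rho},\qquad G_i(y')\le G_i(y)+\epsilon/2.
$$
Therefore, for a constant $K$ depending only on $n$,
$$
\log\Big(2+\frac1{G_i(y)+\eta}\Big)\le K\log\Big(2+\frac1{G_i(y')+\epsilon}\Big)\le KH\Big(\frac{2\rho}\epsilon\Big)^2.
$$
Lemma 4.1(i) now gives, for $C(n)$ large enough,
$$
nD_i(x)\le\frac\epsilon4+2nC_1\rho\sqrt{\frac{KmH}{N\epsilon^2}}\le\frac\rho2+\frac\rho2.
$$
This contradicts $\rho<nD_i(x)$. □

### 4.2 Smoothing Approximation

For the smoothed max-norm, the dependence on $n$ is only logarithmic.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1]$, $t\ge0$, $\kappa=2+1/(t+\epsilon)$ and*
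$$
N\ge C\,m\log(\kappa n)/\epsilon^2.
$$
*With probability at least $1-e^{-N\epsilon^2/C}$, simultaneously for all $s\in\mathcal S_t$, every vertex minimizing $s\circ\hat F$ is $\epsilon$-optimal.*

*Proof* Apply Theorem 3.1 with $\eta=\epsilon/K$. We choose the absolute constant $K\ge4C_0^2$ large, and then $C$ large in terms of $K$. It suffices to verify the hypothesis of Lemma 4.1(ii).

Suppose first that $t\le\sqrt\epsilon$. Then $\kappa\ge1/(2\sqrt\epsilon)$, so $\log(1/\eta)\le\log K+2\log(2\kappa)$. By (12), $D\le(\epsilon/2)\mathbf 1$, which is enough.

Now let $t>\sqrt\epsilon$. By (12), $D_i\le\sqrt\epsilon<t$. Let $x$ be one of the two points in Lemma 4.1, and put
$$
y=F(x),\qquad\lambda_i:=\frac{e^{\omega_i(y_i-u_i)/t}}{\sum_ke^{\omega_k(y_k-u_k)/t}},\qquad w_i:=\omega_i\lambda_i.
$$
Note that $\sum_iw_i\le1$. The inequality $1-e^{-r}\ge r/(1+r)$ for $r\ge0$ gives
$$
G_i(y)=-t\log\big(1-\lambda_i(1-e^{-\omega_i/t})\big)\ge\frac{w_i}{1+1/t}\ge\frac{w_i}{2\kappa}.
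$$
Next use $e^r-1\le2r$ on $[0,1]$, and then Lemma 4.1(i):
$$
\begin{aligned}
s(y+D(x))-s(y)&=t\log\sum_i\lambda_ie^{\omega_iD_i(x)/t}\le2\sum_iw_iD_i(x)\\
&\le2C_1\Big(\eta+\sqrt{\frac mN}\sum_iw_i\sqrt{\log(3\kappa/w_i)}\Big).
\end{aligned}
$$
We have $w_i\log(1/w_i)\le w_i\log n+1/n$. By the Cauchy–Schwarz inequality, the last sum is therefore at most $\sqrt{\log(3\kappa n)+1}$. The right-hand side is at most $\epsilon/2$ for our choice of constants. □

## 5 Minimax Sample Complexity

We use the following consequence of Fano's and Pinsker's inequalities [17].

**Lemma 5.1** *Consider $M\ge2$ laws whose pairwise Kullback–Leibler divergences are at most $K$. If $N$ observations identify the law with probability at least $3/4$ under each of them, then $NK\ge\frac14\log M$.*

*Proof* For $M\ge4$, Fano's inequality gives $NK\ge\frac34\log M-\log2$. For $M\le3$, two of the product laws have total variation distance at least $1/2$, and Pinsker's inequality gives $NK\ge1/2$. □

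The divergence between Bernoulli laws with parameters $q,q'\in[1/4,3/4]$ is at most $6(q-q')^2$.

**Theorem 5.1** *Let $m,n\ge2$, let $s$ be a scalarization satisfying (4), and let $0<\epsilon\le a/16$. Then*
$$
c(a)\,\frac{mH_s(\epsilon)}{\epsilon^2}\le N^*(\mathcal T_s,\epsilon)\le C(n,a)\,\frac{mH_s(\epsilon)}{\epsilon^2}.
$$

*Proof* Convexity and (4) give $\sum_i\partial_is(y)\ge a$, so $H_s(\epsilon)\ge(a/n)^2\log2$. All translates of $s$ have the same $H_s$. The upper bound therefore follows from Theorem 4.1. The lower bound takes two constructions.

*Step 1: a bound of order $m/\epsilon^2$.* Let $X=[0,1]^m$ and $\rho=4\epsilon/a$. For $v\in\{0,1\}^m$, the law $P_v$ draws a uniform index $k$ and a bit $b$ that equals $v_k$ with probability $1/2+\rho$. All $n$ sets are $\{x\in X:x_k=b\}$. Then
$$
F(x)\ge F(v)+\frac{2\rho}m\,\#\{k:x_k\ne v_k\}\,\mathbf 1.
$$
By (4), an $\epsilon$-optimal point differs from $v$ in at most $m/8$ coordinates.

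Restrict $v$ to a maximal subset of $\{0,1\}^m$ with pairwise Hamming distances greater than $m/4$. By Hoeffding's inequality, this subset has at least $e^{m/8}$ elements. An $\epsilon$-optimal point identifies $v$, and the divergences are at most $24\rho^2$. Lemma 5.1 gives
$$
N^*(\mathcal T_s,\epsilon)\ge ca^2m/\epsilon^2. \tag{15}
$$

*Step 2: the logarithmic factor.* Fix $y$ and $i$ with $\theta:=\partial_is(y)>0$, and put
$$
G:=G_i(y),\qquad\rho:=2\epsilon/\theta,\qquad h:=40(G+\epsilon)/a.
$$
We must show that
$$
N^*(\mathcal T_s,\epsilon)\ge c(a)\,\frac m{\epsilon^2}\,\theta^2\log\Big(2+\frac1{G+\epsilon}\Big). \tag{16}
$$
If $\rho>1/4$ or $h>1/64$, then $\theta^2\log(2+1/(G+\epsilon))\le C(a)$, and (15) suffices. So assume $\rho\le1/4$ and $h\le1/64$.

Let $X$ be the unit ball. Choose a subset $Z$ of the unit sphere with pairwise distances greater than $\sqrt{8h}$ and with $|Z|\ge(8h)^{-(m-1)/2}$. Such a set is obtained by lifting a maximal separated subset of the unit ball of $\mathbb R^{m-1}$ to a hemisphere. Since $8h\le\sqrt h$,
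$$
\log|Z|\ge\frac m8\log\frac1h.
$$

A scenario consists of a standard Gaussian vector $\gamma\in\mathbb R^m$ and bits $(b_z)_{z\in Z}$, all independent. Under $P_v$, where $v\in Z$, the bit $b_v$ equals 1 with probability $1/2+\rho$, and all other bits are fair. Define
$$
A_i=\operatorname{conv}\{z\in Z:b_z=1\},\qquad A_k=\{x\in X:\langle\gamma,x\rangle\ge1\}\quad(k\ne i).
$$
Random subsets of a spherical code are familiar from lower bounds for empirical minimization [18]. Here the other objectives force every good decision towards the sphere.

For $k\ne i$ we have $F_k(x)=\Phi(1/\|x\|)$, where $\Phi$ is the standard normal distribution function and $F_k(0)=1$. Also $F_i(v)=1/2-\rho$. The vector $u:=F(v)-y$ therefore does not depend on $v$. We use the scalarization $s(\cdot-u)$, whose optimal value is at most $s(y)$.

Suppose that $\|x\|<1-h$. The normal density exceeds $1/20$ on $[1,2]$, so $F_k(x)\ge F_k(v)+h/20$ for $k\ne i$. Since $F_i(x)\ge0$, it follows that $F(x)-u\ge y-e_i+(h/20)\mathbf 1$. Hence
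$$
s(F(x)-u)\ge s(y)-G+ah/20\ge s(y)+2\epsilon.
$$

Suppose instead that $\|x\|\ge1-h$. Every point of the cap $\{z:\|z\|=1,\ \langle z,x\rangle\ge\|x\|^2\}$ is within $\sqrt{2h}$ of $x/\|x\|$. The cap thus contains at most one point of $Z$. If $x\in A_i$, it must contain a point $z\in Z$ with $b_z=1$. So if the cap does not contain $v$, then $F_i(x)\ge1/2$ and $F(x)-u\ge y+\rho e_i$. In that case
$$
s(F(x)-u)\ge s(y)+\theta\rho=s(y)+2\epsilon.
$$

Consequently, every $\epsilon$-optimal point identifies $v$ as the only point of $Z$ in its cap. The divergences are at most $12\rho^2$, so Lemma 5.1 gives
$$
N^*(\mathcal T_s,\epsilon)\ge c\,m\,\theta^2\log(1/h)/\epsilon^2.
$$
Finally, $\log(2+1/(G+\epsilon))=\log(2+40/(ah))\le C(a)\log(1/h)$. This proves (16). □

**Theorem 5.2** *Let $m,n\ge2$, $t\ge0$ and $0<\epsilon\le1/36$. Then $N^*=N^*(\mathcal S_t,\epsilon)$ satisfies (1) with absolute constants.*

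*Proof* The upper bound is Theorem 4.2. For the lower bound we use only $\omega=\mathbf 1$, for which $a=1$. It suffices to obtain the factors $\log\kappa$ and $\log(2+n/m)$ separately.

*Step 1: the factor $\log\kappa$.* Let $s=p(\cdot,t)$. For $t>0$, choose $y$ with $e^{y_1/t}=\sum_{k>1}e^{y_k/t}$. Then $\partial_1s(y)=1/2$ and $G_1(y)\le t\log2$. For $t=0$, choose $y=0$, so that $\partial_1s(y)=1$ and $G_1(y)=0$. In both cases $H_s(\epsilon)\ge\frac14\log\kappa$. The lower bound of Theorem 5.1 applies, and its constant does not depend on $n$.

*Step 2: the factor $\log(2+n/m)$.* By (15), we may assume $n\ge16m$. Letting $u_k\to\infty$ removes objective $k$ from the scalarization, uniformly on $[0,1]^n$. A method for $\mathcal S_t$ therefore supplies $2\epsilon$-optimal points for the scalarizations formed from any nonempty subset of the objectives. Put $\rho=9\epsilon\le1/4$.

If $m=2$, take $X=[0,1]^2$ and $A_i=\{x\in X:x_1=b_i\}$ with independent bits $b_i$. Under $P_v$, the bit $b_v$ has mean $1/2+\rho$, and all others have mean $1/2-\rho$. A $2\epsilon$-optimal point for objective $i$ alone reveals the likelier value of $b_i$. The method thus identifies $v$, and Lemma 5.1 gives $N^*\ge c\log n/\epsilon^2$.

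If $m\ge3$, put $d=\lfloor(m-1)/2\rfloor$ and $q=\lfloor(n-1)/d\rfloor$. Then $d\ge m/4$ and $q\ge n/m\ge16$. Let $X$ be the product of $d$ unit discs and the interval $[0,1]$, and write $x^k$ for the component of $x$ in disc $k$.

Fix a set $Q$ of $q$ points on the unit circle. Let $Z\subset Q^d$ be maximal with pairwise Hamming distances greater than $d/2$. A Hamming ball of radius $d/2$ has at most $2^dq^{d/2}$ points, so $|Z|\ge q^{d/4}$.

Use $dq$ objectives with the deterministic sets $\{x\in X:x^k=r\}$, where $k\le d$ and $r\in Q$. For the last objective, take
$$
A_n=\operatorname{conv}\{(z,b_z):z\in Z\}.
$$
The bits are independent. Under $P_v$, the bit $b_v$ has mean $1/2+\rho$, and all others have mean $1/2-\rho$. Any remaining objective has the set $X$.

For $z\in Z$, retain the $d$ objectives given by $x^k=z_k$, together with the last one. Put
$$
y^\circ=(0,\dots,0,\tfrac12),\qquad w=(\tfrac2{3d},\dots,\tfrac2{3d},\tfrac13),\qquad u_j=y_j^\circ-t\log w_j.
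$$
The resulting scalarization $s_z$ vanishes at $y^\circ$ and has $w$ as a subgradient there. If $\delta(x)$ is the fraction of discs in which $x$ differs from $z$, then
$$
s_z(F(x))\ge\tfrac23\delta(x)+\tfrac13\big(F_n(x)-\tfrac12\big).
$$
There are three cases.

- If $\delta(x)>1/2$, the right-hand side is at least $1/6$.
- If $0<\delta(x)\le1/2$, then $F_n(x)=1$. Indeed, the points of $Q$ are extreme, so a convex combination representing $x$ could use only words that agree with $z$ in at least half of the discs. The only such word is $z$, which would force $\delta(x)=0$. The right-hand side is again at least $1/6$.
- If $\delta(x)=0$ and the last coordinate of $x$ is the likelier value of $b_z$, then $s_z(F(x))\le0$. For any other last coordinate, $s_z(F(x))\ge\rho/3=3\epsilon$.

A $2\epsilon$-optimal point for $s_z$ therefore reveals the likelier value of $b_z$, and these values together identify $v$. The divergences are at most $48\rho^2$. Lemma 5.1 gives
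$$
N^*\ge c\,d\log q/\epsilon^2\ge c\,m\log(2+n/m)/\epsilon^2.\qquad\square
$$

## 6 Applications

Fix $n\ge2$, and let $m\ge2$ and $\epsilon\le1/36$. The results above give the following orders for $N^*(\mathcal T_s,\epsilon)$, with constants depending only on $n$.

| Scalarization $s(y)$ | Sample complexity |
|---|---|
| $\sum_iw_iy_i$, with $w\ge0$ and $\sum_iw_i=1$ | $m\epsilon^{-2}$ |
| $p(y,t)$, with $t>0$ | $m\epsilon^{-2}\log\big(2+\frac1{t+\epsilon}\big)$ |
| $(1-\theta)\max_iy_i+\frac\theta n\sum_iy_i$, with $0<\theta<1$ | $m\epsilon^{-2}\log\big(2+\frac1{\theta+\epsilon}\big)$ |
| $\max_iy_i$ | $m\epsilon^{-2}\log(1/\epsilon)$ |

In the first row, $G_i=\partial_is=w_i$. The second and fourth rows follow from Theorem 4.2 and Step 1 of the proof of Theorem 5.2. In the third row, $G_i\ge\theta/n$ everywhere, while at $y=0$ we have $G_i=\theta/n$ and $\partial_is\ge1/n$.

Letting $\epsilon\downarrow0$ in (5) also gives a criterion. A scalarization has sample complexity $O(m/\epsilon^2)$ if and only if
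$$
\sup_{y,i:\ \partial_is(y)>0}\big(\partial_is(y)\big)^2\log\big(2+1/G_i(y)\big)<\infty,
$$
where $G_i(y)=0$ makes the expression infinite. The obstruction is an objective whose deterioration is penalized while even a large improvement earns almost nothing. The max-norm has this property wherever two objectives tie for the maximum.

The saving from smoothing concerns the smoothed problem itself. Since $p(\cdot,t)$ differs from the maximum by up to $t\log n$, approximating the max-norm to accuracy $\epsilon$ requires $t=O(\epsilon)$. This restores the logarithm, as Theorem 5.2 says it must.

## 7 Concluding Remarks

For probability objectives defined by convex constraints, SAA with lexicographic selection converges exponentially fast under every distribution. For $m\ge2$ and a fixed number $n\ge2$ of objectives, it is minimax optimal up to constants for every scalarization satisfying (4). The smoothing parameter, introduced in [1] for numerical reasons, determines the logarithmic factor in the sample size.

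The dependence on a growing number of objectives is not completely settled. The bounds in (1) contain $\log(2+n/m)$ and $\log n$, and we do not know the exact order when $n$ is much larger than every power of $\kappa$ but at most $m^{1+o(1)}$. The upper constant in Theorem 5.1 also depends on $n$. Finally, our results concern samples only. The selection step is a lexicographic convex program, but the SAA problem itself is combinatorial, and we make no claim about the time needed to solve it.
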